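\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of Pivot State Existence for Blackwell Optimal Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Blackwell optimal policy is optimal for all discount factors from some threshold $\gamma^*$ onward. The pivot state theorem of Denis [3] says that below $\gamma^*$ another policy beats it at a state where the two act differently, and that the policy gap there vanishes as $\gamma\to\gamma^*$. We prove the first claim with one inequality and the second by continuity. Read as a claim about arbitrary finite MDPs, the printed statement is false. We prove a version for all finite MDPs, show by example that each of its qualifications is necessary, and recover the original statement under the conventions of [3].
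\end{abstract}

\section{Introduction}

If the discount factor is lowered until a Blackwell optimal policy stops being optimal, at which state does it go wrong? And how large is the difference in value that a learner must detect there? The main theorem of [3] (its Theorem 6) answers that there is a \emph{pivot state}, at which this difference becomes arbitrarily small.

The proof in [3] starts at any state where a rival policy is better. It pushes that advantage through successive generations of successor states, and uses a coupling of two Markov chains to show that it must meet a state where the policies disagree. This search can be skipped: \emph{the policies already disagree at the state where the rival's advantage is largest.} The vanishing of the gap is just as quick, because a rival that is strictly behind at $\gamma^*$ is also behind near $\gamma^*$.

The statement itself needs some care. Section 3 shows three ways in which its most literal reading fails. Section 5 gives the theorem for all finite MDPs, with the statement of [3] as a special case. Proofs are in the Appendix.

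\section{Background}

\subsection{Markov Decision Process}

An MDP has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, a transition kernel $p(s'\mid s,a)$, and rewards in $[0,R_{max}]$. We write $r(s,a)$ for the expected one-step reward. A policy is a map $\pi:\mathcal S\to\mathcal A$, so there are finitely many. The MDP has \emph{finite diameter} if, for any two distinct states, some policy leads from the first to the second in finite expected time.

\subsection{Notation}

For $\gamma\in[0,1)$, the value of $\pi$ at $s$ is
\begin{equation}\label{value}
V^\pi_\gamma(s)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\{r_t\mid s_0=s\}
=r(s,\pi(s))+\gamma\sum_{s'}p(s'\mid s,\pi(s))\,V^\pi_\gamma(s').
\end{equation}
This is a power series in $\gamma$ with coefficients in $[0,R_{max}]$, so it is continuous and nondecreasing. It is strictly increasing if some coefficient with $t\ge1$ is positive, in which case we say that $\pi$ \emph{earns later} from $s$. Otherwise it is the constant $r(s,\pi(s))$.

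\subsection{Blackwell Optimality}

A policy $\beta$ is \emph{$\gamma$-optimal} if $V^\beta_\gamma(s)\ge V^\pi_\gamma(s)$ for all $\pi$ and $s$. It is \emph{Blackwell optimal} [1] if it is $\gamma$-optimal for all $\gamma$ in some interval $[\gamma^*,1)$. We fix such a $\beta$ and take the least such $\gamma^*$, which exists by continuity. As in [3], we assume $\gamma^*>0$. Put
\[
\Delta^\pi_\gamma(s)=V^\pi_\gamma(s)-V^\beta_\gamma(s),
\qquad
\Gamma=\{\gamma\in[0,\gamma^*):\beta\text{ is not $\gamma$-optimal}\}.
\]
Since $\gamma^*$ is least, $\Gamma$ has points arbitrarily close to $\gamma^*$.

\subsection{Policy Gaps and Pivot States}

Following [3], the \emph{policy gap} of $\beta$ at $s$ is
\[
PG_\gamma(s)=\min_{\pi:\ \pi(s)\ne\beta(s)}|\Delta^\pi_\gamma(s)|,
\]
and $s$ is a \emph{pivot state} if $PG_\gamma(s)\to0$ as $\gamma\to\gamma^*$. Theorem 6 of [3] asserts that for $\gamma<\gamma^*$ there are $\tilde s$ and $\tilde\pi$ with $\tilde\pi(\tilde s)\neq\beta(\tilde s)$ and
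\begin{equation}\label{chain}
V^\beta_\gamma(\tilde s)<V^{\tilde\pi}_\gamma(\tilde s)<V^{\tilde\pi}_{\gamma^*}(\tilde s)\le V^\beta_{\gamma^*}(\tilde s),
\end{equation}
and that $PG_\gamma(\tilde s)\to0$ as $\gamma\to\gamma^*$. The state $\tilde s$ is chosen after $\gamma$, and may depend on it.

Two conventions of [3] are not repeated in that statement. Its Section 5, which contains the theorem, works with MDPs of finite diameter. Its Section 1 describes $\gamma^*$ as the infimum of the discount factors that can yield a Blackwell optimal policy, which entails $\Gamma=[0,\gamma^*)$.

\section{Motivation for the Hypotheses}

What happens without these conventions? And is $\tilde s$ a pivot state even when $\gamma$ is far from $\gamma^*$? Two small MDPs settle both questions.

\paragraph{Example 1.} There are two states, $s$ and $z$, and $z$ is absorbing with zero reward. At $s$, the action of $\beta$ pays $1$ and stays, while the other action pays $2$ and leads to $z$. The two possible values at $s$ are $1/(1-\gamma)$ and $2$, so $\gamma^*=1/2$. The first inequality of \eqref{chain} forces $\tilde s=s$, and then $V^{\tilde\pi}_\gamma(s)=V^{\tilde\pi}_{\gamma^*}(s)=2$. So \emph{the middle inequality can be an equality for every admissible choice.}

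\paragraph{Example 2.} The states are $0,1,2$. The action \emph{move} leads from $s$ to $s+1 \bmod 3$ and pays $6,0,11$ at the three states respectively. The action \emph{stay} keeps the state and pays $5,c,0$. The diameter is $2$. Let $\beta$ always move. A policy $\pi$ that differs from $\beta$ at $s$ remains at $s$ forever, so $\Delta^\pi_\gamma(s)=-q_s(\gamma)/(1-\gamma^3)$, where
\[
q_0=(1-2\gamma)(1-3\gamma),\qquad
q_1=11\gamma+6\gamma^2-c(1+\gamma+\gamma^2),\qquad
q_2=11+6\gamma.
\]
A policy that moves $k$ times and then stays at $s$ loses $\gamma^kq_s(\gamma)/(1-\gamma^3)$ relative to $\beta$. Hence $\beta$ is $\gamma$-optimal exactly when all three $q_s(\gamma)$ are nonnegative.

For $c=0$ we get $\gamma^*=1/2$ and $\Gamma=(1/3,1/2)$. So \emph{the first inequality can be impossible for some $\gamma<\gamma^*$}, here for all $\gamma\le1/3$. Also, no $q_s$ vanishes above $1/2$, which shows why $\gamma^*$ must be the least threshold.

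For $c=7/2$, the function $q_1=(5\gamma^2+15\gamma-7)/2$ is increasing, with $q_1(1/3)<0$ and $q_1(1/2)=7/8$. Thus $\gamma^*=1/2$ and $\Gamma=[0,1/2)$, and both conventions hold. For $\gamma\le1/3$ the only possible $\tilde s$ is state $1$, whose policy gap tends to $1$ at $\gamma^*$. So \emph{a state chosen far from $\gamma^*$ need not be a pivot state.} In the limit assertion, $\tilde s$ must either vary with $\gamma$ or be chosen at a $\gamma$ close to $\gamma^*$. We prove both versions.

\section{Witnesses and Final Payouts}

\paragraph{Definition: Witness.} A pair $(s,\pi)$ is a \emph{witness at $\gamma$} if $\pi(s)\ne\beta(s)$ and $\Delta^\pi_\gamma(s)>0$.

\paragraph{Definition: Final Payout.} An action $a$ is a \emph{final payout} at $s$ if $r(s,a)>0$ and no policy that takes $a$ at $s$ earns later from $s$.

\medskip
The action that pays $2$ in Example 1 is a final payout. This turns out to be the only obstacle to strictness in the middle of \eqref{chain}.

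\section{Existence of Pivot States}

\begin{theorem}[Pivot State Existence]
In any finite MDP, let $\beta$ be Blackwell optimal with least threshold $\gamma^*\in(0,1)$.
\begin{enumerate}
\item[(a)] At every $\gamma\in\Gamma$ there is a witness. Every witness $(\tilde s,\tilde\pi)$ at $\gamma$ satisfies
\[
V^\beta_\gamma(\tilde s)<V^{\tilde\pi}_\gamma(\tilde s)\le V^{\tilde\pi}_{\gamma^*}(\tilde s)\le V^\beta_{\gamma^*}(\tilde s).
\]
\item[(b)] If $\gamma\in\Gamma$ is close enough to $\gamma^*$, the state of every witness at $\gamma$ is a pivot state. In particular, a pivot state exists.
\item[(c)] Unless $\tilde\pi(\tilde s)$ is a final payout at $\tilde s$, the policy $\tilde\pi$ in (a) can be changed away from $\tilde s$ so that the strict chain \eqref{chain} holds.
\end{enumerate}
\end{theorem}

The exceptions in (a) and (c) are exact. Outside $\Gamma$ no policy beats $\beta$ anywhere, and a policy that takes a final payout at $\tilde s$ has constant value there. Under the conventions of [3] both exceptions disappear, and we obtain its theorem with all inequalities as printed.

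\begin{corollary}[Theorem 6 of {[3]}]
Suppose also that the diameter is finite. Then each $\gamma\in\Gamma$ has a witness $(\tilde s_\gamma,\tilde\pi_\gamma)$ satisfying \eqref{chain}. For any choice of these witnesses, $\tilde s_\gamma$ is a pivot state when $\gamma$ is close to $\gamma^*$, and $PG_\gamma(\tilde s_\gamma)\to0$ as $\gamma\to\gamma^*$ in $\Gamma$. When $\Gamma=[0,\gamma^*)$, this covers every $\gamma<\gamma^*$.
\end{corollary}

The next result is a supplement, and is not needed for the two above. It shows that $\Gamma$ always contains an interval ending at $\gamma^*$, and that one witness serves throughout it.

\begin{corollary}
In the setting of Theorem 1, there are $\gamma_1\in[0,\gamma^*)$, a pivot state $\tilde s$, and a policy $\tilde\pi$ that is not Blackwell optimal, such that $(\tilde s,\tilde\pi)$ is a witness at every $\gamma\in(\gamma_1,\gamma^*)$. If there are no final payouts, the pair can be chosen to satisfy \eqref{chain} on this whole interval.
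\end{corollary}

\section{Discussion and Related Work}

[3] introduced policy gaps and pivot states, and contains the only earlier proof of the theorem that we know of. We keep two of its observations: the last two inequalities come from monotonicity and from optimality at $\gamma^*$, and the immediate rewards cancel where two policies agree. We apply that cancellation once, at a maximizer, which removes both the iteration over successors and the coupling. [3] then bounds the gap by a series in $\gamma$ and $\gamma^*$, holding fixed a state that was chosen depending on $\gamma$. Our part (b) needs no estimate and treats all witnesses at once. Part (c) supplies a step missing from [3], which takes every value to be strictly increasing in $\gamma$.

The ingredients are classical. Evaluating at a maximizer is the usual contraction argument of discounted dynamic programming [2, 6]. [8] studies the regions of discount factors on which policies are optimal, and the points of indifference between them. [4, Lemma 2.1] records that the set of optimal policies is piecewise constant and upper hemicontinuous in $\gamma$, and part (b) is a statewise form of the continuity argument behind the latter fact. The proof of Theorem 1 invokes none of these results, nor the optimality equation or policy improvement. It uses only \eqref{value} and finiteness.

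[5, Section 3.2] showed that a Blackwell optimal policy can be optimal again below its threshold, even on arbitrarily many disjoint intervals. Example 2 with $c=0$ is a small instance of their phenomenon. The use of isolated zeros in Corollary 3 follows [1], which argues with rational functions.

\section{References}

\noindent[1] Blackwell, D.: Discrete dynamic programming. Annals of Mathematical Statistics 33, 719--726 (1962)

\smallskip\noindent[2] Blackwell, D.: Discounted dynamic programming. Annals of Mathematical Statistics 36, 226--235 (1965)

\smallskip\noindent[3] Denis, N.: Issues concerning realizability of Blackwell optimal policies in reinforcement learning. arXiv:1905.08293 (2019)

\smallskip\noindent[4] Feinberg, E.A., He, G.: Differential properties of objective and value functions for discounted Markov decision processes with finite state and action sets. arXiv:2610.39326 (2026)

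\smallskip\noindent[5] Grand-Cl\'ement, J., Petrik, M.: Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. arXiv:2302.00036 (2023)

\smallskip\noindent[6] Puterman, M.L.: Markov Decision Processes: Discrete Stochastic Dynamic Programming. Wiley (1994)

\smallskip\noindent[7] Rudin, W.: Principles of Mathematical Analysis, 3rd edn. McGraw-Hill (1976)

\smallskip\noindent[8] Smallwood, R.D.: Optimum policy regions for Markov processes with discounting. Operations Research 14, 658--669 (1966)

\section{Appendix}

\paragraph{Proof of Theorem 1}
\begin{proof}
(a) As $\gamma\in\Gamma$, some policy $\tilde\pi$ has $m=\max_s\Delta^{\tilde\pi}_\gamma(s)>0$. Let $\tilde s$ attain the maximum. If $\tilde\pi$ and $\beta$ took the same action $a$ at $\tilde s$, then \eqref{value} would give
\[
m=\gamma\sum_{s'}p(s'\mid\tilde s,a)\,\Delta^{\tilde\pi}_\gamma(s')\le\gamma m<m.
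\]
So $(\tilde s,\tilde\pi)$ is a witness. For any witness, the three inequalities hold by definition, by monotonicity in $\gamma$, and by $\gamma^*$-optimality of $\beta$, respectively.

(b) Every pair $(s,\pi)$ has $\Delta^\pi_{\gamma^*}(s)\le0$. The finitely many pairs for which this is strict remain negative on a common neighbourhood of $\gamma^*$, by continuity. A witness $(\tilde s,\tilde\pi)$ at a point of that neighbourhood therefore has $\Delta^{\tilde\pi}_{\gamma^*}(\tilde s)=0$. Hence $0\le PG_x(\tilde s)\le|\Delta^{\tilde\pi}_x(\tilde s)|\to0$ as $x\to\gamma^*$.

(c) If $\tilde\pi$ earns later from $\tilde s$, then \eqref{chain} already holds. Otherwise, with $a=\tilde\pi(\tilde s)$, we have $r(\tilde s,a)=V^{\tilde\pi}_\gamma(\tilde s)>V^\beta_\gamma(\tilde s)\ge0$. Rewards are nonnegative, so every policy that takes $a$ at $\tilde s$ forms a witness with $\tilde s$. Since $a$ is not a final payout, one of these policies earns later.
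\end{proof}

\paragraph{Proof of Corollary 2}
\begin{proof}
Finite diameter rules out final payouts, because any reward can be collected again. Indeed, let $r(s,a)>0$ and $p(s'\mid s,a)>0$. Take a policy that leads from $s'$ to $s$ (any policy if $s'=s$), and reset its action at $s$ to $a$. This does not affect its first arrival at $s$ from $s'$, so it earns later from $s$. Now apply Theorem 1. The limit follows from (b), since there are finitely many pivot states.
\end{proof}

\paragraph{Proof of Corollary 3}
\begin{proof}
Choose witnesses at a sequence $\gamma_n\uparrow\gamma^*$ in $\Gamma$, satisfying \eqref{chain} if there are no final payouts. Some pair $(\tilde s,\tilde\pi)$ occurs infinitely often, and $\tilde s$ is a pivot state by Theorem 1(b).

If a power series converges on $(-1,1)$ and is not identically zero, its zeros have no limit point in $(-1,1)$ [7, Theorem 8.5]. So $x\mapsto\Delta^{\tilde\pi}_x(\tilde s)$ has constant sign on some interval $(\gamma_1,\gamma^*)$, and this sign is positive because it is positive at infinitely many $\gamma_n$. For the same reason the function cannot vanish on an interval, as it would if $\tilde\pi$ were Blackwell optimal. Finally, if \eqref{chain} holds at one $\gamma_n$, then $\tilde\pi$ earns later from $\tilde s$, so \eqref{chain} holds on all of $(\gamma_1,\gamma^*)$.
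\end{proof}

\end{document}
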